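# On collision of multiple eigenvalues for the dynamical Anderson model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Anderson model on $\mathbb Z^d$, $d\ge2$, whose potential consists of independent copies of a Gaussian random field with $N$ time parameters and indices $H_1,\dots,H_N$. Under standard two-point conditions on the field, and at any disorder strength, eigenvalues of multiplicity at least $k$ almost surely occur at a dense set of times if $\sum_j 1/H_j$ exceeds $(k+2)(k-1)/2$, and at no time if the sum is smaller. In a uniform magnetic field with flux outside $\pi\mathbb Z$, the threshold is $k^2-1$. These thresholds, and the Hausdorff dimension of the exceptional times, are those of GOE and GUE processes, although only the diagonal is random and the eigenvalues are not isolated in the spectrum. Under an additional condition, satisfied by fractional Brownian motion, there is no collision at the threshold. In particular, with Brownian potentials all eigenvalues are simple at all times.

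## 1. Introduction

### 1.1. Background and the main results

Song, Xiao and Yuan [21] determined when $k$ eigenvalues of a GOE or GUE process meet. We study the same question for the Anderson model, a disordered Hamiltonian in infinite volume with no rotational invariance.

Let $I\subset\mathbb R^N$ be a compact rectangle with nonempty interior, and let $\xi=\{\xi(t):t\in I\}$ be a centered continuous Gaussian random field. Fix $d\ge2$, take independent copies $\xi_x$, $x\in\mathbb Z^d$, and let $V(t)$ be the potential $V_x(t)=\xi_x(t)$. For $\alpha\in\mathbb R$ and $\iota=\sqrt{-1}$, define an operator on $\ell^2(\mathbb Z^d)$ by
$$
(Au)(x)=e^{\iota\alpha x_1}u(x+e_2)+e^{-\iota\alpha x_1}u(x-e_2)+\sum_{j\ne2}\big(u(x+e_j)+u(x-e_j)\big).
$$
The *real case* ($\beta=1$) is $\alpha=0$. The *complex case* ($\beta=2$) is $\alpha\notin\pi\mathbb Z$, and describes a uniform magnetic field. The dynamical Anderson model is
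$$
Y(t)=A+V(t),\qquad t\in I. \tag{1.1}
$$
Any nonzero coupling constant can be absorbed into $\xi$. For $k\ge2$ and a Borel set $\mathcal E\subset\mathbb R$, put
$$
\mathcal C_k(\mathcal E)=\{t\in I:\ \dim\ker(Y(t)-E)\ge k\ \text{ for some }E\in\mathcal E\},\qquad \mathcal C_k=\mathcal C_k(\mathbb R).
$$
Our question is:
$$
\text{when is }\mathcal C_k\text{ nonempty, and what is its Hausdorff dimension?} \tag{1.2}
$$

For matrices, the question goes back to von Neumann and Wigner [17] and to Dyson [8]. Jaramillo and Nualart [11] treated double eigenvalues of GOE and GUE processes built from Gaussian fields. General $k$ and the dimension of the collision times were treated in [21], and the critical case, for a large class of fields, by Lee, Song, Xiao and Yuan [13]. These proofs apply hitting estimates, such as those of [6], to the set of matrices with a $k$-fold eigenvalue. For differential operators, the codimension of the corresponding set is the subject of Arnold's transversality hypothesis [5, 7]. Greilhuber and Kepplinger [9] proved this hypothesis for Laplacians on closed manifolds, outside a set of metrics of infinite codimension. All these works concern isolated eigenvalues.

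For the Anderson model at a fixed time, Simon [19] proved that the eigenvalues are almost surely simple. Klein and Molchanov [12] gave another proof in the localized regime, and Jakšić and Last [10] extended the result to the singular spectrum. These theorems discard a null set of potentials, and (1.2) asks how large that null set is. As Naboko, Nichols and Stolz [16] emphasize, analytic perturbation theory is unavailable in dense point spectrum. Nor is it evident that random matrix exponents should appear, since localized eigenvalues have Poisson statistics [15]. We know of no earlier result on (1.2) for this model.

Let $0<H_1\le\dots\le H_N\le1$, and set
$$
\rho(s,t)=\sum_{j=1}^N|s_j-t_j|^{H_j},\qquad Q=\sum_{j=1}^N\frac1{H_j},\qquad \sigma(t)=\sqrt{\operatorname{Var}\xi(t)}.
$$
Let $\mathcal H$ be the Cameron–Martin space of $\xi$. We use the following conditions, in which $c_1,\dots,c_4$ are positive constants.

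**(A1)** $\sigma(t)\ge c_1$ and $\mathbb E(\xi(s)-\xi(t))^2\le c_2\rho(s,t)^2$ for $s,t\in I$.

**(A2)** $\operatorname{Var}(\xi(t)\mid\xi(s))\ge c_3\rho(s,t)^2$ for $s,t\in I$.

**(A3)** $H_N<1$, $\sigma$ is Lipschitz, and $1\in\mathcal H$. Moreover, for all small $r$, if $J',J''\subset I$ have $\rho$-diameters at most $r$ and $\rho$-distance at least $c_4r$, then some $h\in\mathcal H$ with $\|h\|_{\mathcal H}\le c_4/r$ equals $1$ on $J'$ and $0$ on $J''$.

For $H_N<1$, conditions (A1) and (A2) together are the hypotheses of [21]. Condition (A3) is needed only at the threshold. All three hold for fractional Brownian motion and fractional Brownian sheets, on rectangles where the variance does not vanish, and for the stationary Ornstein–Uhlenbeck process (Section 4.2).

For $0<m<Q$, let $\ell$ be the least index with $\sum_{j\le\ell}1/H_j>m$, and define
$$
D(m)=\sum_{j=1}^{\ell}\frac{H_\ell}{H_j}+N-\ell-H_\ell m\ \in\ (N-\ell,\,N-\ell+1]. \tag{1.3}
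$$

**Theorem 1.1.** *Let $\beta=1$, $d\ge2$, $k\ge2$ and $m=(k+2)(k-1)/2$. Assume (A1).*

*(i) If $Q<m$, or if $Q=m$ and (A3) holds, then $\mathcal C_k=\emptyset$ almost surely.*

*(ii) If $Q>m$ and (A2) holds, then $\mathcal C_k$ is almost surely dense in $I$.*

*(iii) If $Q>m$ and (A2) holds, then $\dim_{\rm H}\mathcal C_k=D(m)$ almost surely. More generally, $\dim_{\rm H}\mathcal C_k(\mathcal E)=D(m)$ almost surely for each Borel set $\mathcal E$ such that*
$$
\int_I\mathbb P\big(Y(t)\text{ has an eigenvalue in }\mathcal E\big)\,dt>0. \tag{1.4}
$$

No localization is assumed. Part (i) covers every square-summable eigenfunction, whatever its energy or rate of decay. At large disorder, every open interval satisfies (1.4) (Lemma 4.4).

**Corollary 1.1.** *Let $\beta=1$, $d\ge2$, $m=(k+2)(k-1)/2$, and let $\xi$ be a nonzero multiple of fractional Brownian motion on $\mathbb R^N$ with index $H\in(0,1)$. Almost surely, the set of $t\neq0$ at which $Y(t)$ has an eigenvalue of multiplicity at least $k$ is empty if $N\le mH$, and is dense with Hausdorff dimension $N-mH$ if $N>mH$.*

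For $N=1$, multiple eigenvalues therefore occur exactly when $H<1/2$. The Brownian case is critical, and is the analogue of Dyson's non-collision theorem.

Taking $\xi(t)=tg$ with $g$ standard normal, so that $Q=1$, gives a non-crossing rule in the coupling constant.

**Corollary 1.2.** *Let $\beta=1$, $d\ge2$, and let the $V_x$ be independent standard normal variables. Almost surely, for all $\lambda\ne0$ simultaneously, every eigenvalue of $A+\lambda V$ is simple.*

A magnetic field changes the threshold to that of the GUE.

**Theorem 1.2.** *Let $\beta=2$, $d\ge2$, $k\ge2$, and assume (A1). Then statements (i)–(iii) of Theorem 1.1 hold with $m=k^2-1$.*

**Corollary 1.3.** *For $\beta=2$, Corollary 1.1 holds with $m=k^2-1$, and Corollary 1.2 holds unchanged. In particular, for fractional Brownian motion with $N=1$, multiple eigenvalues occur exactly when $H<1/3$.*

The proof has three parts.

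1. We establish Arnold's transversality condition at all times and energies. Unique continuation fails on the lattice. In its place, we show that every eigenfunction has a bounded number of zeros, and combine this with the algebraic independence of the potential.
2. We cover the degenerate potentials by countably many approximate Lipschitz graphs of codimension $m$. This uses Green's identity and requires no spectral gap.
3. We construct a finite configuration with a stable $k$-fold eigenvalue and insert it into the infinite system.

**Remark 1.1.** For $d=1$, eigenvalues are always simple. Our results concern eigenvalues only, and say nothing about the multiplicity of continuous spectrum. We do not treat $Q=m$ without (A3). The existence proof uses the fact that the potential can take arbitrarily large values.

### 1.2. Notations and preliminaries

We work over $\mathbb K=\mathbb R$ if $\beta=1$ and over $\mathbb K=\mathbb C$ if $\beta=2$. Inner products are conjugate-linear in the first variable. In both cases the space $\mathbf S(k)$ of self-adjoint $k\times k$ matrices over $\mathbb K$ has real dimension $m+1$. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean or Hilbert–Schmidt norm, and $\operatorname{Leb}$ for Lebesgue measure. Sites are written $x=(x_1,x')$, and $x\sim y$ means that $x,y$ are nearest neighbours. The symbols $A_\Gamma$ and $V_\Gamma$ denote restrictions to $\Gamma\subset\mathbb Z^d$. Positive constants $c,C$ may change from line to line.

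A *potential* is a point $V\in\mathbb R^{\mathbb Z^d}$, and this space has the product topology. The operator $A+V$ is self-adjoint on $\{u\in\ell^2:Vu\in\ell^2\}$. Translating $V$ conjugates $A+V$ by a translation and a diagonal unitary operator.

A *frame* is a tuple $U=(u_1,\dots,u_k)$ in $\ell^2$, regarded as a matrix with rows $U(x)$. It is *transversal* if the matrices $U(x)^*U(x)$ span $\mathbf S(k)$. Equivalently, no nonzero $q\in\mathbf S(k)$ satisfies $U(x)qU(x)^*=0$ for all $x$.

For an orthonormal frame $U_0$, a number $0<\varepsilon<1$ and $K\in\mathbb N$, set
$$
\mathcal Z(U_0,\varepsilon,K)=\{(V,E):\ |E|\le K,\ (A+V-E)U=0\text{ for some }U\text{ with }\|U-U_0\|\le\varepsilon\}.
$$
This set is closed, by weak compactness of balls. On it, $E$ has multiplicity at least $k$. By separability, countably many such sets with $\varepsilon=1/4$ cover all pairs $(V,E)$ with multiplicity at least $k$. Thus, for closed $\mathcal E$, the set $\mathcal C_k(\mathcal E)$ is a countable union of random compact sets.

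Let $\Lambda_n=\{x:|x|\le2^n\}$ and $\chi_n(x)=\min\{1,(2-2^{1-n}|x|)_+\}$. The commutator $[\chi_n,A]$ has operator norm at most $4d\,2^{-n}$. If $(A+V-E)U=0$ and $(A+V'-E')U'=0$, then Green's identity reads
$$
\sum_x\chi_n(x)\,(V_x-V'_x-E+E')\,U(x)^*U'(x)=U^*[\chi_n,A]U'. \tag{1.5}
$$

Let $\mathcal D_n$ be the family of closed rectangles obtained by cutting the $j$-th side of $I$ into $2^{\lceil n/H_j\rceil}$ equal parts. These families are nested, $\#\mathcal D_n\asymp2^{nQ}$, and each $J\in\mathcal D_n$ has $\rho$-diameter at most $C2^{-n}$. Let $t_J$ be the centre of $J$, and put $\eta_n=n2^{-n}$. By Lemma 4.1(a), almost surely for all large $n$,
$$
|V_x(t)-V_x(t_J)|\le\eta_n\qquad(x\in\Lambda_n,\ t\in J\in\mathcal D_n). \tag{1.6}
$$
Condition (A1) is assumed from now on.

## 2. The real case: proof of Theorem 1.1

Only Lemmas 2.4 and 2.7 use $\beta=1$. Everything else in this section is written for both values of $\beta$.

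### 2.1. Transversality at all times

The first lemma replaces unique continuation.

**Lemma 2.1.** *There is an integer $b=b(d,Q)$ such that, almost surely, for every $t\in I$, every eigenfunction of $Y(t)$ has at most $b$ zeros.*

*Proof.* Fix an integer $p>2(Q+1)$. For an eigenfunction with zero set $Z$, let $\partial Z$ consist of the zeros that have a neighbour outside $Z$. We claim that almost surely no such $\partial Z$ contains $p$ points at mutual distance at least $3$.

Suppose $z_1,\dots,z_p$ are such points. Choose a cube $\Lambda$ containing all sites within distance $2$ of them, and let $S=\Lambda\setminus Z$. The set $S$ contains a neighbour of each $z_i$, but no $z_i$. For some integer $K$, the following event occurs:
$$
\begin{gathered}
\text{for some }t\in I\text{ and }|E|\le K\text{, we have }|V_S(t)|\le K\text{, and there is a unit vector}\\
u\in\ker(Y(t)-E)\text{ with }u=0\text{ on }\Lambda\setminus S\text{ and }\min_S|u|\ge1/K.
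\end{gathered}\tag{2.1}
$$
There are countably many choices of $(z_i),\Lambda,S,K$. We fix one, allow constants to depend on it, and show that (2.1) has probability zero. Put $s=\#S$ and $r=s-p+1$.

*Step 1: a bound on isotropic subspaces.* Let $\mathcal L$ be the space of finitely supported $\phi$ with $\phi=0$ on $\Lambda\setminus S$ and $(A\phi)(z_i)=0$ for all $i$. Put $\pi\phi=(\phi|_S,(A\phi)|_S)$. On $\mathbb K^S\times\mathbb K^S$, consider the nondegenerate form
$$
\omega\big((g,f),(g',f')\big)=\langle g,f'\rangle-\langle f,g'\rangle .
$$
A subspace on which $\omega$ vanishes, called isotropic, has dimension at most $s$.

The vectors $(0,(A\delta_{z_i})|_S)$ are nonzero and have disjoint supports. They span an isotropic space $\mathcal N$ of dimension $p$. The conditions defining $\mathcal L$ give $\omega(\pi\mathcal L,\mathcal N)=0$. Also $\pi\mathcal L\cap\mathcal N=\{0\}$: if $\phi\in\mathcal L$ vanishes on $S$, it vanishes on $\Lambda$, so $A\phi$ vanishes at all neighbours of the $z_i$.

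Adding $\mathcal N$ to an isotropic subspace of $\pi\mathcal L$ shows that the latter has dimension at most $s-p$. By compactness of the Grassmannian,
$$
\text{every $r$-dimensional subspace of $\pi\mathcal L$ contains unit vectors $w,w'$ with }|\omega(w,w')|\ge c. \tag{2.2}
$$

*Step 2: a volume estimate.* Fix $|E|\le K$, $0<\eta<1$, and the values of a potential $V$ outside $S$. Let $\mathcal V$ be the set of $v\in[-K-1,K+1]^S$ such that, when $V_S=v$, some $\phi\in\mathcal L$ satisfies
$$
\|\phi\|\le1,\qquad\min_S|\phi|\ge1/K,\qquad\|(A+V-E)\phi\|\le\eta. \tag{2.3}
$$
This is a Borel condition on $V$. We show that, uniformly in $E$ and $V_{S^c}$,
$$
\operatorname{Leb}\mathcal V\le C\eta^{p/2}. \tag{2.4}
$$

Let $\mathcal K$ be the closure of the set of $\pi\phi$ with $\phi\in\mathcal L$, $\|\phi\|\le1$ and $\|((A+V-E)\phi)|_{S^c}\|\le\eta$. It is compact and absolutely convex, and does not depend on $V_S$. Since $A+V-E$ is symmetric, $|\omega|\le2\eta$ on $\mathcal K\times\mathcal K$.

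Choose $w_1,\dots,w_r\in\mathcal K$ successively, each maximizing its distance $h_j$ from the span of its predecessors. Suppose $h_r>0$. In the Gram–Schmidt basis, the matrix with columns $w_j$ is $\operatorname{diag}(h_j)$ times a unit triangular matrix with entries of modulus at most one. As $h_1\ge\dots\ge h_r$, the set $\mathcal K$ contains a ball of radius $ch_r$ about the origin in the span of the $w_j$. Hence $ch_r^2\le2\eta$ by (2.2). In every case, therefore, $\mathcal K$ lies within $C\sqrt\eta$ of the space $F=\operatorname{span}(w_1,\dots,w_{r-1})$, whose dimension is at most $s-p$.

Put $T_v(g,f)=f+(v-E)g$. The space $T_vF$ has codimension at least $p$ in $\mathbb K^S$. Apply the Cauchy–Binet formula to $p$ orthonormal vectors orthogonal to it. This gives a set $P\subset S$ of $p$ sites such that
$$
\operatorname{dist}(g,T_vF)\ge2^{-s}\|g\|\quad\text{for every $g$ supported in }P. \tag{2.5}
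$$
Let $\mathcal V_P$ be the set of $v\in\mathcal V$ satisfying (2.5). Suppose $v,v'\in\mathcal V_P$ agree outside $P$, and let $\phi'$ satisfy (2.3) for $v'$. Then
$$
(v-v')\phi'|_S=T_v\pi\phi'-T_{v'}\pi\phi'.
$$
The first term on the right is within $C\sqrt\eta$ of $T_vF$, and the second has norm at most $\eta$. By (2.5) and $\min_S|\phi'|\ge1/K$, we get $\|v-v'\|\le C\sqrt\eta$. Fubini's theorem gives $\operatorname{Leb}\mathcal V_P\le C\eta^{p/2}$. Summing over $P$ proves (2.4).

*Step 3: all times and energies.* Suppose (2.1) and (1.6) hold and $n$ is large. Choose $J\in\mathcal D_n$ containing $t$, and choose $E'\in2^{-n}\mathbb Z\cap[-K,K]$ within $2^{-n}$ of $E$. Then $\phi=\chi_nu$ belongs to $\mathcal L$ and satisfies (2.3) for $V(t_J)$, $E'$ and $\eta=C\eta_n$.

The vector $V_S(t_J)$ has a bounded density and is independent of $V_{S^c}(t_J)$. By (2.4), the probability that such a pair $(J,E')$ exists is at most
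$$
C2^{n(Q+1)}\eta_n^{p/2}\longrightarrow0 .
$$
Thus (2.1) is a null event, and the claim follows.

*Step 4: counting zeros.* The claim gives $\#\partial Z\le5^dp$. Since $d\ge2$, the complement of a cube containing $\partial Z$ is connected. Hence either $Z$ or its complement is finite. An eigenfunction cannot have finite support: if $x$ maximizes $x_1$ on the support, the equation at $x+e_1$ gives $u(x)=0$. So $Z$ is finite.

Starting from $x\in Z$ and moving in a coordinate direction other than $e_j$, one reaches a point of $\partial Z$ with the same $j$-th coordinate. Each coordinate thus takes at most $5^dp$ values on $Z$, and we may take $b=(5^dp)^d$. $\square$

Call a potential *generic* if its values outside some finite set of sites are algebraically independent over $\mathbb Q$.

**Lemma 2.2.** *Almost surely, $V(t)$ is generic for every $t\in I$.*

*Proof.* Fix an integer $p>Q$. Suppose $V(t)$ is not generic. Choose a maximal set of sites with algebraically independent values, and $p$ sites $y$ outside it. Each $V_y(t)$ is a simple root of its minimal polynomial over the field generated by the independent values.

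After clearing denominators, we find that a finite subvector $V_\Lambda(t)$ lies on a set
$$
\{v:\ P_y(v)=0,\ \partial_yP_y(v)\ne0\ \text{ for these $p$ sites }y\}.
$$
Here $P_y$ has rational coefficients and involves only $v_y$ and the independent variables. This set is a smooth manifold of codimension $p$. There are countably many such manifolds, and each is $\sigma$-compact.

The $\eta$-neighbourhood of a compact subset of such a manifold has volume $O(\eta^p)$. Since $2^{nQ}\eta_n^p\to0$, (1.6) and a union bound over $\mathcal D_n$ show that $V_\Lambda$ almost surely never hits that compact set. $\square$

We next regard the eigenvalue equation as a recursion in the first coordinate:
$$
U(z+e_1)=(E-V_z)U(z)-U(z-e_1)-\sum_{y\sim z,\ y_1=z_1}A_{zy}U(y). \tag{2.6}
$$
Fix a solution $U$ and a site $x$. Keep the values of $U$ on the layers $z_1=x_1-1$ and $z_1=x_1$. Run (2.6) with each $V_w$, $w_1\ge x_1$, replaced by a real indeterminate $v_w$. This defines row vectors of polynomials $\widetilde U(z)$, which equal $U(z)$ at $v=V$. Complex conjugation acts on their coefficients.

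For $w_1\ge x_1$, let $G(\cdot,w)$ vanish on the layers $z_1\le w_1$, equal $\delta_{w+e_1}$ on the next layer, and obey the same recursion afterwards. Differentiating the recursion with $\partial_w=\partial/\partial v_w$ gives
$$
\partial_w\widetilde U(z)=-G(z,w)\widetilde U(w),\qquad\partial_wG(z,x)=-G(z,w)G(w,x). \tag{2.7}
$$
The polynomial $G(z,w)$ is a sum over paths from $w+e_1$ to $z$. The steps from a site $y$ are $e_1$, $2e_1$ and $e_1\pm e_j$ ($j\ge2$), with respective weights $E-v_y$, $-1$ and $-A_{y\pm e_j,y}$. In particular,
$$
\begin{aligned}
&G(z,w)=0&&\text{if }|z'-w'|>z_1-w_1-1,\\
&G(z,w)\text{ is a constant of modulus one}&&\text{if }z=w+e_1+i(e_1\pm e_2),\ i\ge0.
\end{aligned}\tag{2.8}
$$

For a generic potential, a quadratic relation among solutions becomes a polynomial identity near suitable sites.

**Lemma 2.3.** *Let $V$ be generic and $(A+V-E)U=0$. Suppose $q\in\mathbf S(k)$ satisfies $U(z)qU(z)^*=0$ for all $z$. For each $h\in\mathbb N$, there are infinitely many sites $x$ such that*
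$$
\widetilde U(z)q\widetilde U(z)^*\equiv0\qquad\text{whenever }0\le z_1-x_1\le h,\ |z'-x'|\le h. \tag{2.9}
$$

*Proof.* Let $R$ be large. Let $\mathbb F_0\subset\mathbb R$ be the field generated by the real and imaginary parts of $E$, $e^{\iota\alpha}$, the entries of $q$, and the entries of $U(z)$ for $z_1\in\{-1,0\}$, $|z'|\le2R$. Its transcendence degree is $O(R^{d-1})$.

List the sites of $\Omega=\{0\le z_1<R,\ |z'|\le2R\}$ so that $z_1$ is nondecreasing. Call $z$ *dependent* if $V_z$ is algebraic over the field generated by $\mathbb F_0$ and the earlier values of $V$ in the list. The number of remaining sites is the transcendence degree of $\mathbb F_0(V_\Omega)$ over $\mathbb F_0$. By genericity, this is at least $\#\Omega-O(R^{d-1})$. So there are only $O(R^{d-1})$ dependent sites.

The region $\{0\le z_1<R,\ |z'|\le R\}$ contains at least $cR^d$ disjoint boxes
$$
\{w:\ 0\le w_1-x_1<h,\ |w'-x'|\le2h\}.
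$$
All but $O(R^{d-1})$ of them contain no dependent site. For such a box, put $\mathbb F=\mathbb F_0(V_w:w\in\Omega,\ w_1<x_1)$. The values of $V$ in the box are algebraically independent over $\mathbb F$.

By (2.6), the entries of $U(w)$ lie in $\mathbb F(\iota)$ when $w_1\in\{x_1-1,x_1\}$ and $|w'|\le R$. Each polynomial in (2.9) therefore has coefficients in $\mathbb F$, involves only variables from the box, and vanishes at $v=V$. It is consequently zero. Let $R\to\infty$ to obtain infinitely many $x$. $\square$

**Lemma 2.4.** *Let $\beta=1$. Almost surely, for all $t\in I$ and $E\in\mathbb R$, every linearly independent frame in $\ker(Y(t)-E)$ is transversal.*

*Proof.* Work on the event given by Lemmas 2.1 and 2.2. Suppose $U(z)qU(z)^*=0$ for all $z$, with $q\ne0$. Some column of $Uq$ is an eigenfunction, so $U(x)q\ne0$ for all but finitely many $x$. Choose such an $x$ for which (2.9) holds with $h=b+3$. Then
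$$
\psi(z)=U(z)qU(x)^* \tag{2.10}
$$
is a nontrivial combination of the columns of $U$, and so has at most $b$ zeros.

Apply $\partial_x$ to (2.9) and set $v=V(t)$. By (2.7), we get $2G(z,x)\psi(z)=0$. By (2.8), $\psi$ vanishes at the $b+1$ points $x+e_1+i(e_1+e_2)$, $0\le i\le b$. This is a contradiction. $\square$

### 2.2. The set of degenerate potentials

**Lemma 2.5.** *The potentials having a transversal orthonormal frame in one eigenspace are covered by countably many closed sets $\mathcal X$ with the following property. There are a set $B$ of $m$ sites and a constant $L$ such that, for all large $n$,*
$$
|V_B-F_n(V)|\le L2^{-n}\qquad(V\in\mathcal X). \tag{2.11}
$$
*Here $F_n(V)\in\mathbb R^B$ depends only on $V_{\Lambda_n\setminus B}$, and $F_n$ is $L$-Lipschitz for the maximum norms.*

*Proof.* Let $U_0$ be a transversal orthonormal frame. Choose $B$ so that the identity and the matrices $U_0(x)^*U_0(x)$, $x\in B$, form a basis of $\mathbf S(k)$. Note that $U_0^*\chi_nU_0$ tends to the identity. Hence there is $\varepsilon>0$ such that, for all large $n$ and all frames $U,U'$ within $\varepsilon$ of $U_0$,
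$$
\Big\|\sum_{x\in B}w_xU(x)^*U'(x)-\lambda U^*\chi_nU'\Big\|\ge c\,(|w|+|\lambda|)\qquad(w\in\mathbb R^B,\ \lambda\in\mathbb R). \tag{2.12}
$$
Let $\mathcal X$ be the projection of $\mathcal Z(U_0,\varepsilon,K)$ to the potentials. It is closed, and we discard it if it is empty. By the Lindelöf property of the set of transversal orthonormal frames, countably many such $\mathcal X$ give the required cover.

Write $|V|_n=\max_{x\in\Lambda_n\setminus B}|V_x|$, and take $n$ so large that $\chi_n=1$ on $B$. For $V,V'\in\mathcal X$, use (1.5). By Cauchy–Schwarz, the terms involving $V_x-V'_x$ with $x\notin B$ have total norm at most $C|V-V'|_n$. Thus (2.12) gives
$$
|V_B-V'_B|\le L\big(|V-V'|_n+2^{-n}\big).
$$
For $x\in B$, define
$$
F_n(V)_x=\inf_{V'\in\mathcal X}\big(V'_x+L|V-V'|_n\big).
$$
The preceding inequality shows that this is finite and satisfies (2.11). It is $L$-Lipschitz by construction. $\square$

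The next lemma treats the threshold. Its proof adapts Lévy's argument [14] that a planar Brownian path has zero area.

**Lemma 2.6.** *Suppose that $Q=m$ and (A3) holds. For each set $\mathcal X$ of Lemma 2.5, almost surely $V(t)\notin\mathcal X$ for all $t\in I$.*

*Proof.* Extend vectors in $\mathbb R^B$ by zero. For a rectangle $J\subset I$, define the closed set
$$
\mathcal R(J)=\{a\in\mathbb R^B:\ V(t)-a\in\mathcal X\text{ for some }t\in J\}.
$$
Since $1\in\mathcal H$, the laws of $V$ and $V-a$ are equivalent. By Fubini's theorem, it suffices to show that $\mathbb E\operatorname{Leb}\mathcal R(I)=0$.

*Step 1: the diameter of $\mathcal R(J)$.* We prove that, for every finite $p$ and all large $n$,
$$
\|\operatorname{diam}\mathcal R(J)\|_{L^p}\le C_p2^{-n}\qquad(J\in\mathcal D_n). \tag{2.13}
$$
By (2.11), every point of $\mathcal R(J)$ is within $L2^{-n}$ of $V_B(t)-F_n(V(t))$ for some $t\in J$. Lemma 4.1(a) controls the oscillation of $V_B$.

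For the other term, put $\widehat V(t)=\sigma(t_J)V(t)/\sigma(t)$. By (A3) and Lemma 4.1(a),
$$
\Big\|\sup_{t\in J}|V(t)-\widehat V(t)|_n\Big\|_{L^p}\le C_p\sqrt n\,2^{-n/H_N}\le C_p2^{-n}.
$$
The coordinates of $\widehat V$ have constant variance. Each component of $F_n$ is also $L$-Lipschitz for the Euclidean norm. Lemma 4.1(b) therefore gives
$$
\|F_n(\widehat V(s))-F_n(\widehat V(t))\|_{L^p}\le C_p\rho(s,t).
$$
For $p>Q$, chaining along the families $\mathcal D_{n+l}$ bounds the $L^p$ norm of the oscillation on $J$ by $C_p\sum_{l\ge0}2^{lQ/p}2^{-n-l}\le C_p2^{-n}$. This proves (2.13).

*Step 2: two large pieces.* For $J\in\mathcal D_n$, put $X_J=2^{nm}\operatorname{Leb}\mathcal R(J)$. Each moment of these variables is uniformly bounded for large $n$. Since $Q=m$, the nondecreasing sequence
$$
s_n=\sum_{J\in\mathcal D_n}\mathbb E\operatorname{Leb}\mathcal R(J)
$$
has a finite limit. Suppose that the limit is positive.

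Choose $J$ uniformly from $\mathcal D_n$, independently of $V$. By the Paley–Zygmund inequality, there is $\kappa>0$ with $\mathbb P(X_J\ge\kappa)\ge2\kappa$ for all large $n$. For each $l$, it follows that with probability at least $\kappa$, a proportion at least $\kappa$ of the descendants $J'\in\mathcal D_{n+l}$ of $J$ satisfy $X_{J'}\ge\kappa$.

Let $r=C2^{-n-l}$ bound the $\rho$-diameters of these descendants. Call two of them *separated* if their $\rho$-distance is at least $c_4r$. Each is separated from all but a bounded number of the others, with a bound independent of $n$ and $l$. Fix $l$ so large that any proportion $\kappa$ of the descendants contains a separated pair.

Now choose a separated pair $J',J''$ of descendants of $J$ uniformly, independently of $V$. By (2.13), there are $K$ and $c$, independent of $n$, such that with probability at least $c$,
$$
X_{J'}\ge\kappa,\qquad X_{J''}\ge\kappa,\qquad\operatorname{diam}\mathcal R(J)\le K2^{-n}. \tag{2.14}
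$$

*Step 3: their overlap.* Put
$$
O(a)=2^{nm}\operatorname{Leb}\big((\mathcal R(J')+2^{-n}a)\cap\mathcal R(J'')\big).
$$
On the event (2.14), $\int_{|a|\le K}O(a)\,da=2^{-2lm}X_{J'}X_{J''}$. Hence $\int_{|a|\le K}\mathbb EO(a)\,da\ge c$.

Take $h$ from (A3) for the pair $J',J''$. Replacing $V_B$ by $V_B+2^{-n}ah$ turns $O(0)$ into $O(a)$. For $|a|\le K$, the Cameron–Martin norm of this shift is bounded independently of $n$. Lemma 4.1(c), Cauchy–Schwarz and $O(0)\le X_J$ give
$$
\mathbb EO(a)\le C\big(\mathbb EO(0)^2\big)^{1/2}\le C\big(\mathbb EO(0)\big)^{1/4}\big(\mathbb EX_J^3\big)^{1/4}.
$$
So $\mathbb EO(0)\ge c$ for all large $n$.

On the other hand,
$$
\operatorname{Leb}\big(\mathcal R(J')\cap\mathcal R(J'')\big)\le\sum_{\tilde J\in\mathcal D_{n+l},\ \tilde J\subset J}\operatorname{Leb}\mathcal R(\tilde J)-\operatorname{Leb}\mathcal R(J).
$$
Thus $\mathbb EO(0)\le C(s_{n+l}-s_n)\to0$, a contradiction. Therefore $\mathbb E\operatorname{Leb}\mathcal R(I)\le\lim s_n=0$. $\square$

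### 2.3. Construction of multiple eigenvalues

A *seed* is a finite set $\Gamma\subset\mathbb Z^d$ with a vector $v^0\in\mathbb R^\Gamma$ such that $\ker(A_\Gamma+v^0)$ has dimension $k$ and has a transversal basis. The idea of transferring a transversal degeneracy from a model operator to a larger one is due to Colin de Verdière; see [7].

**Lemma 2.7.** *For $\beta=1$, a seed exists.*

*Proof.* Let $T$ be the $k\times k$ tridiagonal matrix with diagonal $1,\dots,k$ and with $\varepsilon>0$ on both neighbouring diagonals. For small $\varepsilon$, its eigenvalues are simple, and its eigenvectors $\varphi_i$, normalized by $\varphi_i(i)=1$, are analytic in $\varepsilon$. The eigenvalue equation gives, by induction on $|x-i|$,
$$
\varphi_i(x)=\varepsilon^{|x-i|}\Big(\pm\frac1{|x-i|!}+O(\varepsilon)\Big). \tag{2.15}
$$

Take $\Gamma=\{1,\dots,k\}^2$ in the first coordinate plane, and $v^0(x,y)=(x-y)/\varepsilon$. With $\Pi=\operatorname{diag}((-1)^y)$, we have
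$$
\varepsilon(A_\Gamma+v^0)=T\otimes1-1\otimes\Pi T\Pi .
$$
The kernel therefore has the basis
$$
u_i(x,y)=(-1)^y\varphi_i(x)\varphi_i(y),\qquad1\le i\le k. \tag{2.16}
$$

Consider the square matrix with entries $\varepsilon^{-2(j-i)}u_i(x,y)u_j(x,y)$, indexed by pairs $i\le j$ and $x\le y$. By (2.15), it converges as $\varepsilon\to0$. A limiting entry is nonzero exactly when $[x,y]\subset[i,j]$. When intervals are ordered by length, the limit is triangular with nonzero diagonal. For small $\varepsilon$, the products $u_iu_j$, $i\le j$, are thus linearly independent, which is transversality. $\square$

Given a seed with kernel basis $U^0$, fix a set $B_0\subset\Gamma$ of $m+1$ sites for which the matrices $U^0(x)^*U^0(x)$ form a basis of $\mathbf S(k)$.

**Lemma 2.8.** *Fix $t\in I$, and suppose $Y(t)$ has an eigenvalue in $\mathcal E$ with positive probability. Then, for all $E$ in a subset of $\mathcal E$ of positive Lebesgue measure, the following has positive probability: some potential equal to $V(t)$ outside $B_0$ has $E$ as an eigenvalue of multiplicity at least $k$.*

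*Proof.* Write $V=V(t)$. Let $\mathcal S_x(E)$ be the event $\delta_x\in\operatorname{Ran}(A+V-E)$. By weak compactness, this is a Borel condition on $(V,E)$. The first two steps give short forms of the Simon–Wolff argument [20] and of the zero–one law of Aizenman and Warzel [4].

*Step 1: $\mathbb P(\mathcal S_0(E))>0$ on a subset of $\mathcal E$ of positive measure.* Suppose not. Obtain $V'$ from $V$ by resampling $V_0$. The set
$$
\mathcal E_0=\{E\in\mathcal E:\delta_0\in\operatorname{Ran}(A+V'-E)\}
$$
is almost surely Lebesgue null, and does not depend on $V_0$. By Lemma 4.3, the spectral measure of $A+V$ at $\delta_0$ almost surely gives it no mass.

If $u$ is an eigenfunction with eigenvalue $E\in\mathcal E$ and $u(0)\ne0$, then $E$ is an atom of this measure. Also $E\in\mathcal E_0$, because $(A+V'-E)u=(V'_0-V_0)u(0)\delta_0$. So almost surely there is no such $u$. By translation, there is almost surely no eigenvalue in $\mathcal E$, contrary to the hypothesis.

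*Step 2: for such $E$, all $\mathcal S_x(E)$ hold almost surely.* Vary a single value $V_y$. Suppose $(A+V-E)g=\delta_0$ has $\ell^2$ solutions $g,g'$ for two different values $v,v'$ of $V_y$. For a third value $w$, the function $\lambda g+(1-\lambda)g'$ is a solution provided that
$$
\lambda(w-v)g(y)+(1-\lambda)(w-v')g'(y)=0 .
$$
Such a $\lambda$ exists unless $(w-v)g(y)=(w-v')g'(y)\ne0$, which happens for at most one $w$.

Hence the indicator of $\mathcal S_0(E)$ is almost surely unchanged when any one coordinate is resampled. Kolmogorov's zero–one law gives $\mathbb P(\mathcal S_0(E))=1$, and translation gives the same for every $x$.

*Step 3: reduction to a finite matrix.* Let $\Lambda$ consist of $\Gamma$ and its neighbours. Almost surely, $E$ is not an eigenvalue of $(A+V)_{\Lambda^c}$. Indeed, given the other values, Green's identity shows that at most one value of $V_y$ admits an eigenfunction at $E$ that is nonzero at $y$.

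For $x\in\Lambda$, choose $g_x\in\ell^2$ with $(A+V-E)g_x=\delta_x$. A combination of the $g_x$ that vanishes on $\Lambda$ lies in $\ker((A+V)_{\Lambda^c}-E)$. It is therefore zero, and so are its coefficients. Consequently each $\varphi\in\mathbb K^\Lambda$ has a unique extension $\widehat\varphi\in\ell^2$ solving the eigenvalue equation outside $\Lambda$.

The map $\varphi\mapsto(A\widehat\varphi)|_\Lambda$ is self-adjoint, by symmetry of $A+V$, and depends only on $E$ and $V_{\Lambda^c}$. With respect to $\Gamma$ and $\Lambda\setminus\Gamma$, it has the form
$$
\begin{pmatrix}A_\Gamma&T\\T^*&\Sigma\end{pmatrix},
$$
where $T$ is a block of $A$. Whenever the inverse below exists, $\ker(A+V-E)$ is isomorphic to the kernel of
$$
A_\Gamma+V_\Gamma-E-T\big(\Sigma+V_{\Lambda\setminus\Gamma}-E\big)^{-1}T^*. \tag{2.17}
$$
Condition on $V_{\Lambda^c}$. With positive probability, $V_\Gamma-E$ is close to $v^0$ and all values on $\Lambda\setminus\Gamma$ are large. (Such a barrier is also used in [16].) Thus, with positive probability, (2.17) equals $A_\Gamma+v^0+X$ with $\|X\|$ below any prescribed bound.

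*Step 4: restoring the degeneracy.* Take $U^0$ orthonormal, and eliminate the orthogonal complement of its range. For small self-adjoint $X$, the nullity of $A_\Gamma+v^0+X$ equals that of a smooth Schur complement
$$
\Psi(X)=(U^0)^*XU^0+O(\|X\|^2)\in\mathbf S(k).
$$
By the choice of $B_0$, the derivative of $\Psi$ at zero is bijective on the diagonal matrices supported in $B_0$. For each small $X$, the implicit function theorem gives such a diagonal matrix $w$ with $\Psi(X+w)=0$. The potential $V+w$ has $E$ as an eigenvalue of multiplicity $k$. $\square$

### 2.4. Proof of Theorem 1.1

*Upper bounds.* By Lemmas 2.4 and 2.5, almost surely $\mathcal C_k$ is contained in a countable union of sets $\{t:V(t)\in\mathcal X\}$. Fix one $\mathcal X$. By (1.6) and (2.11), for all large $n$ its time set is covered by those $J\in\mathcal D_n$ for which
$$
|V_B(t_J)-F_n(V(t_J))|\le C\eta_n .
$$
The two vectors on the left are independent, and the first has a bounded density on $\mathbb R^m$. The expected number of these rectangles is therefore at most
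$$
Cn^m2^{n(Q-m)}. \tag{2.18}
$$
If $Q<m$, this tends to zero. Together with Lemma 2.6, this proves (i).

Let $Q>m$, and let $\ell$ be as in (1.3). Each $J\in\mathcal D_n$ can be covered by $C\prod_{j>\ell}2^{n(1/H_\ell-1/H_j)}$ cubes of side $2^{-n/H_\ell}$. By (2.18), the expected total number of cubes is at most $Cn^m2^{nD(m)/H_\ell}$. Fatou's lemma gives $\dim_{\rm H}\mathcal C_k\le D(m)$ almost surely.

*Lower bound.* Assume $Q>m$, (A2) and (1.4). Write $X(t)=V_{B_0}(t)$ and $W(t)=V_{B_0^c}(t)$. For an orthonormal frame $U_0$, an integer $K$ and a compact set $\mathcal E'\subset\mathcal E$, let
$$
\mathcal F=\{(t,E)\in I\times\mathcal E':\ ((v,W(t)),E)\in\mathcal Z(U_0,\tfrac14,K)\text{ for some }v\in[-K,K]^{B_0}\}.
$$
This compact set depends only on $W$. By Lemma 2.8, Fubini's theorem and the countable covering in Section 1.2, we can choose $U_0,K,\mathcal E'$ so that $\mathbb P(\operatorname{Leb}\mathcal F>0)>0$.

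Condition on a path $W$ with $\operatorname{Leb}\mathcal F>0$. For $(t,E)\in\mathcal F$, let $f(t,E)$ be the lexicographically least admissible $v$. This is a Borel function.

If $(t,E),(t,E')\in\mathcal F$, the first columns $u,u'$ of the corresponding frames satisfy
$$
(E-E')\langle u,u'\rangle=\sum_{x\in B_0}\big(f_x(t,E)-f_x(t,E')\big)\overline{u(x)}u'(x).
$$
Both columns are within $1/4$ of the same unit vector, so $|\langle u,u'\rangle|\ge7/16$. Hence $|E-E'|\le C\|f(t,E)-f(t,E')\|$. For all $y$ and $r$, it follows that
$$
\operatorname{Leb}\{E:\ (t,E)\in\mathcal F,\ \|f(t,E)-y\|\le r\}\le Cr. \tag{2.19}
$$

We now use the second moment method, as in [6]. No regularity of $f$ in $t$ is needed. Define
$$
g_\varepsilon(t,y)=\varepsilon^{-m-1}\operatorname{Leb}\{E:\ (t,E)\in\mathcal F,\ \|f(t,E)-y\|\le\varepsilon\},\qquad\mu_\varepsilon(dt)=g_\varepsilon(t,X(t))\,dt .
$$
Since $f$ is bounded, $\mathbb E\mu_\varepsilon(I)\ge c\operatorname{Leb}\mathcal F$ for $\varepsilon\le1$.

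Let $p_\tau$ be the centered Gaussian density on $\mathbb R^{m+1}$ with covariance $\tau^2$ times the identity. By (2.19), for every $y_0$,
$$
\int g_\varepsilon(t,y)p_\tau(y-y_0)\,dy=\varepsilon^{-m-1}\int_{\|w\|\le\varepsilon}\int_{\{E:(t,E)\in\mathcal F\}}p_\tau\big(f(t,E)+w-y_0\big)\,dE\,dw\le C\tau^{-m}.
$$
Apply this first to $X(t)$ given $X(s)$, using (A2), and then to $X(s)$. We obtain
$$
\mathbb E\big[g_\varepsilon(s,X(s))\,g_\varepsilon(t,X(t))\big]\le C\rho(s,t)^{-m}.
$$
For $N-\ell<\gamma<D(m)$, Lemma 4.2 now gives
$$
\sup_\varepsilon\ \mathbb E\iint\|s-t\|^{-\gamma}\mu_\varepsilon(ds)\mu_\varepsilon(dt)<\infty .
$$
This also bounds $\mathbb E\mu_\varepsilon(I)^2$.

By the Paley–Zygmund and Markov inequalities, with positive probability there is a sequence $\varepsilon\to0$ along which the masses are bounded below and the $\gamma$-energies are bounded above. A weak limit is a nonzero measure of finite $\gamma$-energy. It is supported on $\mathcal C_k(\mathcal E')$, because $\mathcal Z(U_0,\frac14,K)$ is closed, $\mathcal E'$ is compact and $t\mapsto V(t)$ is continuous. By Frostman's criterion, $\dim_{\rm H}\mathcal C_k(\mathcal E')\ge\gamma$ with positive probability.

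The set $\mathcal C_k(\mathcal E')$ is unchanged by lattice translations of the i.i.d. family $(\xi_x)$. By ergodicity, its dimension is almost surely constant. Letting $\gamma\uparrow D(m)$ gives $\dim_{\rm H}\mathcal C_k(\mathcal E)\ge D(m)$ almost surely.

By Lemma 4.4, the set $\mathcal E=\mathbb R$ satisfies (1.4). This proves (iii). Since $D(m)>0$, applying (iii) to every rational subrectangle of $I$ proves (ii). $\square$

## 3. The complex case: proof of Theorem 1.2

Let $\alpha\notin\pi\mathbb Z$. We need complex versions of Lemmas 2.4 and 2.7. Both use the flux.

**Lemma 3.1.** *Let $\beta=2$. Almost surely, for all $t\in I$ and $E\in\mathbb R$, every linearly independent frame in $\ker(Y(t)-E)$ is transversal.*

*Proof.* Suppose not, and choose $q$, $x$ and the eigenfunction $\psi$ as in the proof of Lemma 2.4. In particular, (2.9) holds with $h=b+3$. Put
$$
n=b+1,\qquad y=x+e_1,\qquad z=y+e_1+n(e_1+e_2),\qquad\widetilde\psi=\widetilde UqU(x)^*.
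$$
Apply $\partial_x$ to (2.9) at $y$ and at $z$. Since $G(y,x)=1$, we obtain
$$
\operatorname{Re}\widetilde\psi(y)\equiv0,\qquad\operatorname{Re}\big(\overline{G(z,x)}\,\widetilde\psi(z)\big)\equiv0 .
$$
Set $\theta=\widetilde\psi-\widetilde\psi(y)G(\cdot,x)$. Then $\theta(y)\equiv0$ and
$$
\operatorname{Re}\big(\overline{G(z,x)}\,\theta(z)\big)\equiv0. \tag{3.1}
$$
The polynomial $\widetilde\psi(y)$ involves only $v_x$. So (2.7) gives
$$
\partial_w\theta(z)=-G(z,w)\theta(w)\qquad(w_1>x_1). \tag{3.2}
$$
In particular $\partial_y\theta(z)\equiv0$. Applying $\partial_y$ to (3.1) now gives $\operatorname{Re}(\overline{G(z,y)}\,\theta(z))\equiv0$. By (2.8), $G(z,y)$ is a constant of modulus one. Hence $\theta(z)=\iota P\,G(z,y)$ for a real polynomial $P$.

A path contributing to $G(z,x)$ has $n$ steps $e_1+e_2$ and one step $e_1$. A step $e_1+e_2$ from a site $w$ has weight $-e^{-\iota\alpha w_1}$. Summing over the position of the step $e_1$ gives
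$$
\frac{G(z,x)}{G(z,y)}=\sum_{i=0}^ne^{\iota\alpha i}\big(E-v_{y+i(e_1+e_2)}\big).
$$
The imaginary part is a nonzero polynomial, because $\sin\alpha\ne0$. By (3.1), its product with $P$ vanishes. Thus $\theta(z)\equiv0$.

Finally, take $w=y+(n-i)e_1+(n+i)e_2$ with $1\le i\le n$. By (2.8), $G(z,w)$ has modulus one and $G(w,x)=0$. Equation (3.2) gives $\widetilde\psi(w)=\theta(w)\equiv0$. So $\psi$ has $b+1$ zeros, contradicting Lemma 2.1. $\square$

**Lemma 3.2.** *For $\beta=2$, a seed exists.*

*Proof.* We first show that the real seed is stable under Hermitian perturbations when edge weights may vary. We then produce variable complex edge weights using real potentials alone.

*Step 1.* Let $\mathcal G$ be the space of Hermitian matrices on $\{1,\dots,k\}^2$ whose off-diagonal entries are supported on grid edges. Let $M_0\in\mathcal G$ be the real matrix constructed in Lemma 2.7, with kernel basis $U$ given by (2.16). We claim that, for small $\varepsilon$, the map $X\mapsto U^*XU$ sends $\mathcal G$ onto $\mathbf S(k)$.

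Diagonal matrices $X$ give all real symmetric matrices, by Lemma 2.7. An imaginary weight on the edge from $(x,y)$ to $(x+1,y)$ gives an imaginary multiple of the antisymmetric matrix with entries
$$
\varphi_i(y)\varphi_j(y)\big(\varphi_i(x)\varphi_j(x+1)-\varphi_j(x)\varphi_i(x+1)\big).
$$
Restrict to $i<j$ and $x<y$, and divide by $\varepsilon^{2(j-i)-1}$. By (2.15), the limit as $\varepsilon\to0$ exists, and is nonzero exactly when $[x,y]\subset[i,j]$. This square matrix is again triangular with nonzero diagonal. So all imaginary antisymmetric matrices are attained, proving the claim.

The same conclusion holds for every conjugate of $M_0$ by a diagonal unitary matrix.

*Step 2.* Place the grid vertices, now called nodes, at $\{5,10,\dots,5k\}^2$ in the first coordinate plane. Replace each edge by the straight lattice path $p_0,\dots,p_5$ between its nodes. Add two sites $p_2',p_3'$ next to $p_2,p_3$, above a horizontal path and to the right of a vertical one. Let $\Gamma$ be the union of all these sites. The six inner sites belonging to one edge are not adjacent to those belonging to another.

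On the eight sites of one edge, a gauge transformation makes all hopping terms equal to $1$, except for $A_{p_2'p_3'}=\zeta$ and its conjugate, where $\zeta=e^{\pm\iota\alpha}$. For real $s$ and $\tau\ne0$, assign
$$
v(p_1)=\tau-s,\qquad v(p_2)=v(p_3)=v(p_4)=0,\qquad v(p_2')=1+s,\qquad v(p_3')=1 .
$$
Solve $(A_\Gamma+v)u=0$ at the six inner sites, with $u(p_0)=0$ and $u(p_5)=1$. The equations at $p_4,p_1,p_2,p_3'$ give, in that order,
$$
u(p_3)=-1,\quad u(p_2)=(s-\tau)u(p_1),\quad u(p_2')=1-u(p_1),\quad u(p_3')=1-\bar\zeta u(p_2').
$$
The equation at $p_2'$ then gives $u(p_1)=(s+\zeta)/\tau$, and the equation at $p_3$ determines $u(p_4)$. The solution is unique, so the inner block is invertible.

Eliminating all inner sites yields a Schur complement $M\in\mathcal G$ on the nodes. In the original gauge, its entry on an edge $e$ is
$$
\omega_e\,(s_e+\zeta_e)/\tau_e,
$$
where $\omega_e$ is a constant of modulus one. Since $\zeta_e\notin\mathbb R$, this is a diffeomorphism from $\mathbb R\times(\mathbb R\setminus\{0\})$ onto $\mathbb C\setminus\omega_e\mathbb R$. The node potentials adjust the diagonal of $M$ freely. Our parameters are therefore smooth coordinates on the open subset of $\mathcal G$ where every edge entry avoids the line $\omega_e\mathbb R$.

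*Step 3.* A generic diagonal unitary conjugate of $M_0$ belongs to this open set. Choose $v^0$ realizing it. Then $\ker(A_\Gamma+v^0)$ has dimension $k$.

Let $\Xi$ extend a vector on the nodes by solving the equations at the inner sites, so that $M=\Xi^*(A_\Gamma+v)\Xi$. A variation $\dot v$ of the parameters gives $\dot M=\Xi^*\dot v\,\Xi$, since $\dot\Xi$ vanishes on the nodes and $(A_\Gamma+v)\Xi$ vanishes elsewhere.

Let $U$ now be a basis of $\ker M$ at $v^0$. By Step 2, $\dot M$ ranges over $\mathcal G$. By Step 1, the matrices $(\Xi U)^*\dot v\,(\Xi U)=U^*\dot MU$ fill $\mathbf S(k)$. Thus $\Xi U$ is a transversal basis of $\ker(A_\Gamma+v^0)$. $\square$

*Proof of Theorem 1.2.* Here $\dim_{\mathbb R}\mathbf S(k)=k^2=m+1$. The proof in Section 2.4 applies with Lemmas 3.1 and 3.2 in place of Lemmas 2.4 and 2.7. $\square$

## 4. Appendix

### 4.1. Gaussian estimates

**Lemma 4.1.** *Assume (A1).*

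*(a) For $J\in\mathcal D_n$ and $\lambda>0$,*
$$
\mathbb P\Big(\sup_{t\in J}|\xi(t)-\xi(t_J)|>\lambda2^{-n}\Big)\le Ce^{-c\lambda^2}.
$$
*Moreover, (1.6) holds almost surely for all large $n$, and $\|\max_{x\in\Lambda_n}\sup_I|\xi_x|\|_{L^p}\le C_p\sqrt n$.*

*(b) Let $(g_i,g_i')$ be finitely many independent, jointly Gaussian pairs of standard normal variables with correlation $\cos\vartheta$, where $0\le\vartheta\le\pi$. If $F$ is $L$-Lipschitz for the Euclidean norm, then $\|F(g)-F(g')\|_{L^p}\le C_pL\vartheta$, with $C_p$ independent of the dimension.*

*(c) If $h$ belongs to the Cameron–Martin space of a centered Gaussian process $X$, and $\Phi\ge0$ is measurable, then $\mathbb E\Phi(X+h)\le e^{\|h\|^2/2}(\mathbb E\Phi(X)^2)^{1/2}$.*

*Proof.* The set $J$ is covered by $C(2^{-n}/r)^Q$ balls of $\rho$-radius $r\le2^{-n}$. Dudley's bound and the Borell–TIS inequality [1] give the tail estimate in (a), and a Gaussian tail for $\sup_I|\xi|$. Union bounds and Borel–Cantelli give the other assertions.

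Part (b) is the Maurey–Pisier argument [18]. Take an independent copy $\tilde g$ of $g$ and put $g_u=g\cos u+\tilde g\sin u$. The derivative $\dot g_u$ is standard Gaussian and independent of $g_u$. For smooth $F$, it follows that $\|\frac{d}{du}F(g_u)\|_{L^p}\le C_pL$. Integrate over $[0,\vartheta]$ and approximate.

Part (c) follows from the Cameron–Martin formula and Cauchy–Schwarz. $\square$

**Lemma 4.2.** *If $Q>m$ and $N-\ell<\gamma<D(m)$, then*
$$
\iint_{I^2}\|s-t\|^{-\gamma}\rho(s,t)^{-m}\,ds\,dt<\infty .
$$

*Proof.* Integrating $\|t\|^{-\gamma}$ over $t_{\ell+1},\dots,t_N$ gives at most $C|t_\ell|^{N-\ell-\gamma}$. This is locally integrable, since $\gamma<N-\ell+1$. On the shell $2^{-n-1}<\rho(0,t)\le2^{-n}$, we have $|t_j|\le2^{-n/H_j}$ for all $j$. The shell therefore contributes at most
$$
C\,2^{nm}\,2^{-n\sum_{j<\ell}1/H_j}\,2^{-n(N-\ell+1-\gamma)/H_\ell}=C\,2^{-n(D(m)-\gamma)/H_\ell}
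$$
to the integral of $\|t\|^{-\gamma}\rho(0,t)^{-m}$. These bounds are summable. $\square$

### 4.2. Examples

Conditions (A1) and (A2) are standard for the following fields; see [6, 21]. Their standard deviations are smooth where positive. We check the remaining parts of (A3).

For fractional Brownian motion, with $0\notin I$, every $h\in C_c^\infty(\mathbb R^N\setminus\{0\})$ restricts to an element of $\mathcal H$, and
$$
\|h\|_{\mathcal H}^2\le C\int|\hat h(\lambda)|^2\,\|\lambda\|^{N+2H}\,d\lambda .
$$
Thus $1\in\mathcal H$. A smooth bump at Euclidean scale $r^{1/H}$ has norm $O(1/r)$, and separates $J'$ from $J''$ when $c_4$ is large.

For a fractional Brownian sheet on $I\subset(0,\infty)^N$, the space $\mathcal H$ is a tensor product of one-parameter spaces. If $c_4$ is large, the projections of $J'$ and $J''$ to some coordinate $j$ are at distance at least $r^{1/H_j}$. Use a bump in that coordinate and the constant function in the others.

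For the stationary Ornstein–Uhlenbeck process, $N=1$, $H_1=1/2$, and $\mathcal H$ is the Sobolev space $W^{1,2}(I)$. A bump at scale $r^2$ works.

### 4.3. The Anderson model at a fixed time

We use two known results.

**Lemma 4.3** (spectral averaging [20, 3]). *Let $T$ be self-adjoint, let $\phi$ be a unit vector, and let $\mu_v$ be the spectral measure at $\phi$ of $T+v\langle\phi,\cdot\rangle\phi$. Then $\int_{\mathbb R}\mu_v(\mathcal E)\,dv=\operatorname{Leb}\mathcal E$ for every Borel set $\mathcal E$.*

**Lemma 4.4** (Aizenman and Molchanov [2]; see also [3]). *Let the $V_x$ be independent centered normal variables with variance $\sigma^2>0$. Almost surely, the spectrum of $A+V$ is $\mathbb R$, and it is pure point outside a deterministic bounded interval. If $\sigma$ is sufficiently large, depending on $d$, the whole spectrum is almost surely pure point.*

The fractional moment proof of Lemma 4.4 involves only the moduli of the hopping terms, and covers every $\alpha$.
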